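# FEDPROD: K+1 CLIENTS PER ROUND ARE NECESSARY AND SUFFICIENT FOR STATELESS FEDERATED OPTIMIZATION WITH K CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Switching gradient methods such as FEDSGM handle functional constraints without dual variables, but with $m$ sampled clients per round their guarantees stall at an error of order $1/\sqrt m$. We ask how many clients per round are needed to remove this floor when only the model is carried between rounds. For $K$ convex constraints and a feasible start, the answer is exactly $K+1$. We introduce FEDPROD, which picks the objective or a constraint at random and scales the step by a signed product of sampled slacks. With $K+1$ clients per round it reaches any accuracy $\epsilon$, and under Slater's condition it does so in $\tilde{\mathcal O}(\epsilon^{-2K-2})$ rounds. With at most $K$ clients, every time-invariant small-step stateless method has a constant error floor, whatever its local computation. We also prove that stateless switching rules need negative weights, and that the exponent $2K+2$ is optimal among them for every fixed $m\ge K+1$.

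## 1 INTRODUCTION

Consider a population $\mathcal P$ of clients and the problem

$$w^*\in\arg\min_{w\in\mathcal X}\Big\{f(w):=\mathbb E_{j\sim\mathcal P}f_j(w)\quad\text{s.t.}\quad g_k(w):=\mathbb E_{j\sim\mathcal P}\,g_{k,j}(w)\le0,\quad k=1,\dots,K\Big\}.\tag{1}$$

FEDSGM (Upadhyay et al., 2026a) treats $K=1$. It averages the constraint values of $m$ sampled clients and uses the result to choose, or blend, objective and constraint gradients. Without compression it is *stateless*: the next model depends only on the current model and the current cohort. Its bound contains a term of order $\sigma\sqrt{\log(T/\delta)/m}$, where $\sigma$ measures client noise, and this term does not vanish as the number of rounds $T$ grows.

Is that floor the price of being stateless? **Three obstacles** suggest that it might be.

• **A nonlinear switch.** An unbiased estimate of the constraint does not give an unbiased estimate of the switch.

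• **No averaging over time.** The server cannot accumulate evidence about feasibility.

• **Unknown active constraints.** One rule must stop at any constraint that binds and ignore those that do not.

**Limitations of existing approaches.** Switching on fresh estimates uses batches of order $\epsilon^{-2}$ (Lan & Zhou, 2020; Islamov et al., 2025). Stochastic barrier methods also use batches that grow with the accuracy (Usmanova et al., 2024). Fixed batches suffice if the server keeps dual variables (Yu et al., 2017; Boob et al., 2023) or a constraint tracker (Upadhyay et al., 2026b). None of these results determines what is possible with a fixed cohort and no such state. Appendix C gives further comparisons.

**Contributions: FEDPROD**

1. **$K+1$ clients suffice.** FEDPROD has no error floor on non-smooth convex problems, with any number of local steps and without Slater's condition (Theorem 1).
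2. **$K$ clients do not.** This holds for arbitrary local computation and arbitrary aggregation (Theorem 2).
3. **Negative weights are necessary.** Switching rules with nonnegative weights have a floor for every $m$ (Theorem 3).
4. **The cost of statelessness.** Under Slater's condition, the round complexity of stateless switching is $\tilde\Theta(\epsilon^{-2K-2})$ for each fixed $m\ge K+1$. Every stateless method needs $\tilde\Omega(\epsilon^{-2K})$ rounds (Theorem 4).

## 2 PROBLEM SETUP AND PRELIMINARIES

**Notation.** We write $g_{0,j}=f_j$, $g_0=f$ and $[T]=\{0,\dots,T-1\}$. The symbol $\nabla$ denotes a subgradient, $\Pi_{\mathcal X}$ the Euclidean projection, and $\mathbf 1$ the all-ones vector. Tildes hide logarithms and constants depending on $K$ and $m$. Clients are drawn independently from $\mathcal P$, which may be finite or infinite.

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter at most $1$. Every $g_{k,j}$, $0\le k\le K$, is convex and $1$-Lipschitz on $\mathbb R^d$.*

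**Assumption 2.** *For $k\ge1$, $w\in\mathcal X$ and $x\ge0$, we have $\mathbb P_j(|g_{k,j}(w)|>x)\le2e^{-x}$.*

The unit constants are a choice of scale. After rescaling, Assumption 2 covers sub-Gaussian client noise.

**Assumption 3.** *Some $w^{\rm s}\in\mathcal X$ satisfies $g_k(w^{\rm s})\le-\gamma$ for all $k\ge1$, where $\gamma\in[0,\frac12]$.*

For $\gamma=0$ this only says that (1) is feasible. For $\gamma>0$ it is Slater's condition. A point $w\in\mathcal X$ is an *$\epsilon$-solution* if $f(w)-f(w^*)\le\epsilon$ and $g_k(w)\le\epsilon$ for all $k\ge1$.

The *view* of client $j$ at $w$ consists of the functions $x\mapsto f_j(w+x)-f_j(w)$ and $x\mapsto g_{k,j}(w+x)$, $k\ge1$, on the unit ball. It determines the client's constraint values, its subgradients and the result of any local training in that ball.

**Definition 1.** *A **stateless method** for accuracy $\epsilon$ is a measurable rule that maps $m$ views and a fresh random seed to a step $J$ with $\|J\|\le\epsilon$ and a weight $\alpha\ge0$. In each round it is applied to the views at $w_t$ of $m$ fresh clients, and*

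$$w_{t+1}=\Pi_{\mathcal X}(w_t+J_t),\qquad \bar w=\frac{\sum_{t\in[T]}\alpha_tw_t}{\sum_{t\in[T]}\alpha_t}.$$

*A zero denominator counts as failure. The method is a **switching rule** if*

$$J=-\sum_{i=1}^m\sum_{k=0}^Ka_{ik}\nabla g_{k,j_i}(w),$$

*where $\alpha$ and the real weights $a_{ik}$ depend only on the seed and the cohort's constraint values at $w$.*

The rule may be tuned to $\epsilon,T,m,K$ and $\gamma$. It does not see $t$, $\mathcal X$ or the coordinates of $w_t$, whose low-order digits could otherwise serve as storage. Uncompressed FEDSGM, with its prescribed step size and averaging, satisfies Definition 1 for any number $E$ of local steps. For $E=1$, its hard and soft versions are switching rules with nonnegative weights.

## 3 FEDPROD

### 3.1 PRODUCT SWITCHING

Define the slacks, their product and the logarithmic barrier by

$$u_k=\epsilon-g_k,\qquad P=\prod_{k=1}^Ku_k,\qquad\Phi=f-\mu\sum_{k=1}^K\log u_k.$$

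The gradient of $\Phi$ involves the reciprocals $1/u_k$, which are hard to estimate from a small cohort. Multiplying by $P$ clears them. With the convention $u_0=\mu$,

$$P\,\nabla\Phi=\sum_{k=0}^K\Big(\prod_{l\ne k}u_l\Big)\nabla g_k.\tag{2}$$

Each summand is a product of at most $K+1$ population means, so $K+1$ independent clients estimate it without bias. Where all slacks are positive, the factor $P$ changes only the speed of the barrier flow.

---

**Algorithm 1** FEDPROD

**Input:** rounds $T$, local steps $E$, step sizes $\eta,\eta_{\rm loc}$, tolerance $\epsilon$, barrier weight $\mu$, clipping level $H$, model $w_0$.

For $t=0,\dots,T-1$:

1. **Sample** clients $j_0,\dots,j_K$ and, independently, a uniform index $I\in\{0,\dots,K\}$.
2. **Constraint query:** for $k\ge1$, client $j_k$ sends $\hat u_k$, the value $\epsilon-g_{k,j_k}(w_t)$ clipped to $[-H,H]$. Set $\hat u_0=\mu$.
3. **Local steps:** client $j_0$ takes $E$ subgradient steps of size $\eta_{\rm loc}$ on $g_{I,j_0}$ from $w_t$ and sends the average $d_t$ of these subgradients.
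4. **Server update:** $v_t=\big(\prod_{l\ne I}\hat u_l\big)d_t$ and $w_{t+1}=\Pi_{\mathcal X}(w_t-\eta v_t)$.

**Output:** $\bar w=\frac1T\sum_{t\in[T]}w_t$.

---

**Theorem 1. ($K+1$ clients suffice)** *Let Assumptions 1–3 hold, let $\epsilon\in(0,\frac12]$ and $\delta\in(0,1)$, and let $w_0\in\mathcal X$ satisfy $g_k(w_0)\le\epsilon/2$ for all $k\ge1$. Set*

$$\mu=\frac{\epsilon}{4K},\quad\Lambda=\frac{2(K+2)}{\gamma+\epsilon},\quad\rho=\frac{\mu}{2\Lambda^K},\quad p=\frac1{K+1}\Big(\frac{\mu}{2\Lambda}\Big)^K,\quad L=\log\frac{2T}\delta,$$

$$H=\log\frac{64K3^K}{p\rho},\quad M=H^K,\quad\eta=\frac{p\rho}{8M^2L},\quad\eta_{\rm loc}=\frac{p\rho}{32\cdot3^KE}.$$

*If $T\ge16M^2L/(p^2\rho\mu)$, then with probability at least $1-\delta$ every iterate satisfies $g_k(w_t)<\epsilon$ for all $k\ge1$, and $\bar w$ is an $\epsilon$-solution. It therefore suffices to take*

$$T=\tilde{\mathcal O}\big((\gamma+\epsilon)^{-3K}\epsilon^{-2K-2}\big).$$

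The steps have length at most $\eta M\le\epsilon$. Hence FEDPROD is stateless, and it is a switching rule when $E=1$. Proofs are in Appendix B. We note some special cases.

**One constraint**, i.e., $K=1$ and $\gamma>0$ fixed: two clients per round give error $\tilde{\mathcal O}(T^{-1/4})$. Upadhyay et al. (2026b) obtain this rate with a momentum tracker.

**No Slater point**, i.e., $\gamma=0$: there is still no floor, and $\tilde{\mathcal O}(\epsilon^{-5K-2})$ rounds suffice.

**Infeasible start**: run $K$ preliminary phases on a fixed schedule. Phase $k$ minimizes $g_k$ subject to $g_1,\dots,g_{k-1}\le0$, to accuracy $2^{k-K-1}\epsilon$. Phase 1 is projected SGD and the others use Theorem 1. Each optimal value is at most zero, so each output is an admissible start for the next phase. The cohort size and the order of $T$ are unchanged.

**Principal theoretical hurdles**: outside the region of positive slacks, (2) can point in the wrong direction. Near its boundary, the noise in $\hat u_k$ is of order one while the slack is of order $\epsilon$, so the server cannot tell which side it is on. We show that the drift alone keeps the trajectory inside. Because the functions are non-smooth, we use the distance to a sublevel set of a truncated barrier as the Lyapunov function.

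### 3.2 LIMITS OF STATELESS METHODS

A method *succeeds with margin $\gamma$* if, on every problem satisfying Assumptions 1–3 and from every feasible $w_0$, its output is an $\epsilon$-solution with probability at least $2/3$.

**Theorem 2. ($K$ clients do not suffice)** *For each $K\ge1$ there is $c_K>0$ with the following property. If $m\le K$ and $\epsilon\le c_K$, no stateless method succeeds with margin $0$, for any $T$. This holds already for $d=1$.*

**Theorem 3. (Negative weights are necessary)** *There is an absolute constant $c>0$ such that, if $\epsilon\le c/(Km)$, no switching rule with all $a_{ik}\ge0$ succeeds with margin $0$, for any $T$.*

**Theorem 4. (Round complexity)** *Let $\gamma_K=1/(6e^3(K+1))$. For each $K$ and $m$ there is $c>0$ such that:*

*(i) every stateless method that succeeds with margin $\gamma_K$ has $T\ge c\,(\epsilon\log(8T))^{-2K}$;*

*(ii) every switching rule that succeeds with margin $\gamma_K$ has $T\ge c\,(\epsilon\log(8T))^{-2K-2}$.*

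Theorems 1 and 2 determine the smallest cohort exactly. Theorems 1 and 4(ii) match up to logarithms.

**Algebraic source of the threshold.** On a line, a method must advance until it meets the first of $K+1$ walls: the $K$ constraints and the minimizer of $f$. We construct populations on which its mean step is a polynomial of degree at most $m$, with one variable for each wall. Success forces this polynomial to nearly vanish on every wall. Its dominant monomial must then contain all $K+1$ variables. The same vanishing makes the drift very weak where several walls meet, which gives Theorem 4.

## 4 A WORKED EXAMPLE

Let $\mathcal X=[-\frac14,\frac14]$ and $f_j(w)=-w/4$. Let $g_{1,j}(w)=w\pm\frac12$, with each sign equally likely, so that $w^*=0$. Take $m=2$, $E=1$ and $\epsilon<\frac14$.

**Hard and soft switching.** With probability $1/4$, both clients report $w+\frac12>\epsilon$ and the step is $-\eta$. Otherwise the step is at most $\eta/4$. The mean step is thus at most $-\eta/16$ everywhere, so the model drifts toward the worst point of $\mathcal X$.

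**Product switching.** The mean step is

$$\frac\eta2\Big(\frac{\epsilon-w}{4}-\mu\Big)=-\frac{\eta w}{8},$$

which points to $w^*$ from both sides. Half of the sampled slacks are negative, so half of the objective steps go uphill.

## 5 CONCLUSION, LIMITATIONS, AND FUTURE WORKS

The floor of FEDSGM under partial participation is not forced by statelessness. Signed weights remove it with $K+1$ clients per round, and no smaller cohort works. Statelessness does cost time. Primal-dual methods need about $\epsilon^{-2}$ rounds for any fixed $K$, while the stateless exponent grows linearly in $K$.

The lower bounds concern the time-invariant, small-step rules of Definition 1. Their instances have a continuum of clients with exponential tails, and we do not claim them for a fixed finite population or for sub-Gaussian noise. Error feedback keeps state and lies outside the model. For stateless methods other than switching rules, the optimal exponent is only located in $[2K,2K+2]$. We do not know the optimal exponent without Slater's condition. We report no numerical experiments.

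# APPENDIX

## A THE HARD INSTANCES

Let $b=1/(2e^3(K+1))$ and assume $\epsilon\le b$. Fix a nonempty set of walls $\mathcal I\subseteq\{0,\dots,K\}$ and a slope $\lambda\in[b/64,b]$, with $\lambda=b$ if $0\in\mathcal I$. An instance is specified by $\theta\in[-1,0]^{\mathcal I}$ and an interval $\mathcal X\ni0$ of length at most $1$.

**Clients.** A client has type $k\in\mathcal I$ and kink $\tau\le2$ with density $be^{\theta_k+\tau}d\tau$. These densities have total mass below one, and the remaining clients have no type. Let $h_{k,j}(w)=[w-\tau]_+$ if $j$ has type $k$, and $h_{k,j}=0$ otherwise. Put

$$f_j(w)=-\lambda w+h_{0,j}(w),\qquad g_{k,j}(w)=h_{k,j}(w)-b\quad(k\ge1).$$

Assumption 1 is immediate. Assumption 2 holds because $\mathbb P(h_{k,j}(w)>x)\le e^{-x}$ on $\mathcal X$ and $b<\log2$.

For $k\in\mathcal I$, integration gives $\mathbb E\,h_{k,j}(w)=be^{\theta_k+w}$. Thus wall $k$ is at $w=-\theta_k$: it is the zero of $g_k$ if $k\ge1$ and the minimizer of $f$ if $k=0$. All points $w\le0$ are feasible. If $-\frac12\in\mathcal X$, Assumption 3 holds with $\gamma=b/3=\gamma_K$.

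**Solutions.** We use only instances with $\max\mathcal X=0$ or $\max_k\theta_k=0$. Then $w^*=0$, and every $\epsilon$-solution satisfies

$$|w|\le\Delta,\qquad\Delta:=\begin{cases}64\epsilon/b,&0\notin\mathcal I,\\4\sqrt{\epsilon/b},&0\in\mathcal I.\end{cases}\tag{3}$$

Indeed, to the left of zero the objective gap is $\lambda|w|$ if $0\notin\mathcal I$, and at least $be^{-2}w^2/2$ otherwise. To the right, either some constraint is at least $bw$ or the same quadratic bound holds. Note also that $|J|\le\epsilon\le\Delta$.

**Views.** Let $y=\theta+w\mathbf 1$. A client with $\tau-w\ge1$ has the same view as a client with no type. The probability of type $k$ with $\tau-w<1$ is $\pi_k=be^{1+y_k}$. Given this event, $\tau-w$ has density $e^{x-1}$ on $x<1$, *which does not depend on $y$*.

The law $Q_y$ of the cohort's views therefore depends only on $y$. The expectation under $Q_y$ of any bounded function of the views and the seed is a polynomial of degree at most $m$ in the variables

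$$\xi_k=e^{y_k}-1.$$

Let $B_r=[-r,r]^{\mathcal I}$ with $r\le2$. Moving from $0$ to $y\in B_r$ multiplies each $\pi_k$ by a factor in $[e^{-r},e^r]$. The same holds for $1-\sum_k\pi_k$, because $\sum_k\pi_k\le0.07$ at $y=0$. Hence

$$\tfrac12Q_0\le Q_y\le2Q_0\ \text{ on }B_{1/(2m)},\qquad e^{-2m}Q_0\le Q_y\le e^{2m}Q_0\ \text{ on }B_2.\tag{4}$$

For a given method, write

$$W(y)=\mathbb E_yJ,\qquad V=\mathbb E_0J^2,\qquad\|W\|_r=\max_{B_r}|W|.$$

## B THEOREMS AND LEMMAS

### B.1 LEMMAS

Lemma 1 is used in both directions. Lemmas 2 and 3 serve the upper bound, and Lemmas 4–7 serve the lower bounds.

**Lemma 1** (Crossing). *Let $(x_t)$ be adapted, with $|x_{t+1}-x_t|\le h$ and $x_0\le x_-$. Suppose that whenever $x_t\in(x_-,x_+)$, the increment has conditional mean at most $-\omega$ and conditional second moment at most $S$. Then for $0<\chi\le\min\{1/h,\omega/S\}$,*

$$\mathbb P\Big(\max_{t\le T}x_t\ge x_+\Big)\le Te^{-\chi(x_+-x_--h)}.$$

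*Proof.* Since $e^z\le1+z+z^2$ for $z\le1$, the process $e^{\chi x_t}$ is a supermartingale while $x_t\in(x_-,x_+)$. An excursion above $x_-$ starts at a value at most $x_-+h$. By the maximal inequality, it reaches $x_+$ with probability at most $e^{-\chi(x_+-x_--h)}$. Sum over the $T$ possible starting times. ∎

In the next two lemmas the parameters are those of Theorem 1, and $\mathcal U=\{w\in\mathcal X:u_k(w)>0\text{ for all }k\}$.

**Lemma 2** (Mean direction). *For $w,z\in\mathcal U$,*

$$\mathbb E[\langle v_t,w-z\rangle\mid w_t=w]\ge\frac{P(w)}{K+1}\big(\Phi(w)-\Phi(z)\big)-\frac{p\rho}{16}.$$

*Proof.* The $i$th local iterate $x_i$ is within $i\eta_{\rm loc}$ of $w$. Convexity and the Lipschitz bound give

$$\langle\nabla g_{k,j}(x_i),w-z\rangle\ge g_{k,j}(w)-g_{k,j}(z)-2i\eta_{\rm loc}.$$

Thus $\bar d_k=\mathbb E[d_t\mid I=k]$ has norm at most $1$ and satisfies $\langle\bar d_k,w-z\rangle\ge g_k(w)-g_k(z)-E\eta_{\rm loc}$. By independence,

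$$\mathbb Ev_t=\frac1{K+1}\sum_{k=0}^K\Big(\prod_{l\ne k}\mathbb E\hat u_l\Big)\bar d_k.$$

Assumption 2 gives $|u_l|,|\mathbb E\hat u_l|\le3$ and $|\mathbb E\hat u_l-u_l|\le6e^{-H}$. Replacing every $\mathbb E\hat u_l$ by $u_l(w)$ therefore changes each product by at most $2K3^Ke^{-H}=p\rho/32$. The new products lie in $(0,3^K]$, so the local steps cost at most $3^KE\eta_{\rm loc}=p\rho/32$. What remains is

$$\frac{P(w)}{K+1}\Big[f(w)-f(z)+\mu\sum_{k\ge1}\Big(\frac{u_k(z)}{u_k(w)}-1\Big)\Big].$$

Conclude with $x-1\ge\log x$. ∎

**Lemma 3** (Safe set). *Let $\Psi=\sum_{k\ge1}[\log(\mu/u_k)]_+$ and $\mathcal S=\{w\in\mathcal U:\Psi(w)\le K\log\Lambda\}$. Then $\mathcal S$ is compact and convex and contains $w_0$. If $w\in\mathcal X$, $z=\Pi_{\mathcal S}(w)$ and $\|w-z\|\le\rho$, then*

$$w\in\mathcal U,\qquad P(w)\ge(K+1)p,\qquad\Phi(w)-\Phi(z)\ge\|w-z\|.$$

*Proof.* The function $\Psi$ is convex and continuous on $\mathcal U$. It vanishes at $w_0$ and $w^{\rm s}$, where all slacks exceed $\mu$. On $\mathcal S$ we have

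$$u_k\ge\mu\Lambda^{-K}=2\rho,\qquad P\ge\mu^Ke^{-\Psi}\ge(\mu/\Lambda)^K.$$

In particular $\mathcal S$ is closed. Also $u_k(w)\ge u_k(z)-\rho\ge u_k(z)/2$, which proves the first two claims about $w$.

For the third, assume $w\notin\mathcal S$. Put $s=\gamma+\epsilon\ge2\mu$ and $\varphi(a)=\Psi((1-a)w+aw^{\rm s})$. Choose $a_1\in(0,1)$ with $\varphi(a_1)=K\log\Lambda$. The corresponding point lies in $\mathcal S$, so $\|w-z\|\le a_1$.

At $a_1$, any slack that is at most $\mu$ has right derivative at least $s-\mu\ge s/2$, by concavity. So no term of $\varphi$ has a positive right derivative there. Moreover, some slack is at most $\mu/\Lambda$. Hence

$$\varphi'_+(a_1)\le-\frac{s\Lambda}{2\mu}=-\frac{K+2}{\mu}.$$

Convexity of $\varphi$ now gives $\mu(\Psi(w)-\Psi(z))\ge(K+2)\|w-z\|$. Finally,

$$\Phi-\mu\Psi=f-\mu\sum_{k\ge1}\log\max\{u_k,\mu\}$$

is $(K+1)$-Lipschitz, and the claim follows. ∎

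**Lemma 4** (Occupation). *Let $x_{t+1}=\Pi_{[0,D]}(x_t+Z_t)$, where $|Z_t|\le\Delta$ and $8\Delta\le\ell\le x_0\le D$. Suppose that whenever $x_t\le\ell$, the conditional mean of $Z_t$ is at least $-V/\ell$ and its conditional second moment lies in $[V/2,2V]$, where $V>0$. Then*

$$\frac1T\sum_{t\in[T]}\mathbb P(x_t\le2\Delta)\le\frac{48\Delta}{\ell}.$$

*Proof.* Define $\psi$ on $[-\Delta,\infty)$ as follows. It vanishes on $[\ell-\Delta,\infty)$, and $\psi'$ interpolates linearly the values $0,-1,0$ at $-\Delta,3\Delta,\ell-\Delta$. Then $\psi\ge0$, $\psi(x_0)=0$, and projection does not increase $\psi$. Also $\psi''=-1/(4\Delta)$ on $(-\Delta,3\Delta)$ and $\psi''\le2/\ell$ elsewhere.

If $x_t>\ell$, the value of $\psi$ does not change. Otherwise Taylor's formula bounds its expected increase by $V/\ell+2V/\ell$. When $x_t\le2\Delta$, the bound improves to $V/\ell-V/(16\Delta)$. Summing,

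$$0\le\mathbb E\psi(x_T)\le\frac{3VT}\ell-\frac V{16\Delta}\sum_{t\in[T]}\mathbb P(x_t\le2\Delta).\qquad∎$$

**Lemma 5** (Output weights). *Suppose that the conditional law of each $\alpha_t$ given the past lies between $Q/R$ and $RQ$, for one probability law $Q$. Let $A_t$ be events determined before round $t$, with $\frac1T\sum_t\mathbb P(A_t)\le q:=1/(32R^2)$. Then*

$$\mathbb P\Big(\sum_t\alpha_t\mathbb 1_{A_t}\ge\tfrac12\sum_t\alpha_t>0\Big)\le\tfrac12.$$

*Proof.* If $TQ(\alpha>0)\le4R$, the probability that some round has both $A_t$ and $\alpha_t>0$ is at most $4R^2q\le1/2$.

Otherwise choose $N>0$ with $T\,\mathbb E_Q\min\{\alpha/N,1\}=4R$, and put $\tilde\alpha_t=\min\{\alpha_t/N,1\}$. Its conditional mean lies in $[4/T,4R^2/T]$. Since $e^{-x}\le1-(1-1/e)x$ on $[0,1]$,

$$\mathbb P\Big(\sum_t\tilde\alpha_t<1\Big)\le e^{1-4(1-1/e)}<\tfrac14.$$

If $\sum_t\tilde\alpha_t\ge1$, then $\sum_t\alpha_t\ge N$, and the event in the lemma implies $\sum_t\tilde\alpha_t\mathbb 1_{A_t}\ge\frac12$. By Markov's inequality this has probability at most $8R^2q=\frac14$. ∎

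The next lemma applies to the instances of Appendix A in either of two regimes.

| Regime | The method succeeds with margin | $R$ | $L_T$ | $D$ |
|---|---|---|---|---|
| short | $0$ | $2$ | $1$ | $r/2$ |
| long | $\gamma_K$ | $e^{2m}$ | $\log(8T)$ | $1$ |

**Lemma 6** (What success forces). *In either regime, put $q=1/(32R^2)$ and $\ell=48\Delta/q$. Let $\kappa\in(0,1)$ and suppose that*

$$\frac{1536\,\ell L_T}{\kappa^2q^2}\le r\le\frac1{2m}.\tag{5}$$

*Then the following hold.*

*(a) For each $y\in B_{r/2}$ with $y\le0$, some $x\in[0,\ell]$ has $W(y-x\mathbf 1)>V/\ell>0$. In particular, $V\le\ell\|W\|_r$.*

*(b) $T\|W\|_r\ge r/48$.*

*(c) For each $y\in B_{r/2}$ with $\max_ky_k=0$, some $|x|\le\kappa r/2$ has $|W(y+x\mathbf 1)|\le\kappa\|W\|_r$.*

*Proof.* In every instance below, (4) supplies the likelihood bound required by Lemma 5. It also gives $\mathbb E_yJ^2\in[V/2,2V]$ on $B_r$.

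**(a)** Take $\theta=y$, $\mathcal X=[-D,0]$ and $w_0=-D$. If $V=0$, then by (4) the model never moves and the method fails. So $V>0$.

If the claim were false, Lemma 4 would apply to $x_t=-w_t$. The events $A_t=\{x_t\le2\Delta\}$ would then have average probability at most $q$. By (3), a successful output puts at least half its weight on these rounds. Lemma 5 bounds the success probability by $1/2$, a contradiction.

**(b)** Take $\theta=0$, $\mathcal X=[-D,0]$ and $w_0=-r/2$. Let $\psi(w)=[w+r/2]_+^2$, which projection does not increase. Its value can change only when $w_t\ge-r$. By (a), its expected increase is then at most

$$r\|W\|_r+2V\le2r\|W\|_r.$$

Success requires an iterate with $w_t\ge-\Delta\ge-r/4$, where $\psi\ge r^2/16$. Stopping at the first such iterate gives $\frac23\cdot\frac{r^2}{16}\le2Tr\|W\|_r$.

**(c)** Put $\varrho=\kappa qr/96$ and $\omega=\kappa\|W\|_r$. By (5), $\varrho\ge16\ell L_T/(\kappa q)$. By (a), $W(y+x\mathbf 1)$ is positive for some $|x|\le\varrho$. By continuity, it is therefore enough to rule out

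$$W(y+x\mathbf 1)\ge\omega\quad\text{for all }|x|\le\varrho.$$

Assume this holds. Run the method with $\theta=y$, $\mathcal X=[-\varrho/4,\varrho]$ and $w_0=0$. Expanding $(\varrho-w_t-J_t)^2$ and summing gives

$$2\omega\sum_t\mathbb E(\varrho-w_t)\le\varrho^2+2VT.$$

By Markov's inequality, (a) and (b),

$$\frac1T\sum_t\mathbb P(w_t\le\varrho/2)\le\frac{\varrho}{\omega T}+\frac{2V}{\omega\varrho}\le\frac{48\varrho}{\kappa r}+\frac{2\ell}{\kappa\varrho}\le q.$$

All iterates are at least $-\varrho/4$. An output $\bar w\le\Delta\le\varrho/8$ must therefore put at least half its weight on rounds with $w_t\le\varrho/2$. By Lemma 5 this has probability at most $1/2$, which is a contradiction in the short regime.

In the long regime, use $\mathcal X=[\varrho-1,\varrho]$ with the same clients and seeds. The two trajectories agree until the new one reaches $-\varrho/4$. Apply Lemma 1 to $-w_t$ on $(0,\varrho/4)$, where projection is inactive, with $h=\Delta$, $S=2V$ and $\chi=\kappa/(2\ell)$. The probability of reaching $-\varrho/4$ is at most $Te^{-\kappa\varrho/(16\ell)}\le1/8$. The success probability is then at most $5/8<2/3$, again a contradiction. ∎

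**Lemma 7** (Degree). *Let $n=|\mathcal I|$. There are $\kappa_0\in(0,1)$ and $C$, depending only on $m$ and $n$, with the following property. If $W\not\equiv0$ satisfies Lemma 6(c) with $\kappa=\kappa_0$ and $r\le1/(2m)$, then*

$$m\ge n\qquad\text{and}\qquad\|W\|_r\le Cr^n\sqrt V.$$

*Proof.* All constants depend only on $m$ and $n$. Write $W(y)=F(\zeta)$ with $\zeta=\xi/r$. Then $F$ is a polynomial of degree at most $m$. Let $\|F\|_*$ be its largest absolute coefficient.

The image of $B_r$ contains $[-\frac12,\frac12]^n$ and lies in $[-2,2]^n$. By equivalence of norms, $\|W\|_r$ and $\|F\|_*$ are comparable, uniformly in $r$.

Each point of $\mathcal Z=\{\zeta\in[-\frac14,0]^n:\max_k\zeta_k=0\}$ comes from some $y$ covered by (c). The shift in (c) moves each $\zeta_k$ by at most $\kappa$, and $F$ is $C\|F\|_*$-Lipschitz on $[-2,2]^n$. Hence

$$\max_{\mathcal Z}|F|\le C\kappa\|F\|_*.$$

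Split $F=F_1+F_2$, where $F_1$ collects the monomials divisible by $\prod_k\zeta_k$. Then $F_1=0$ on $\mathcal Z$. Conversely, a polynomial vanishing on $\mathcal Z$ vanishes on every coordinate hyperplane, so all its monomials are divisible by $\prod_k\zeta_k$. Thus $\max_{\mathcal Z}|\cdot|$ is a norm on the span of the other monomials, and $\|F_2\|_*\le C'\kappa\|F\|_*$.

Choose $\kappa_0$ with $C'\kappa_0\le\frac12$. The largest coefficient of $F$ then belongs to a monomial of some degree $i\ge n$, so $m\ge n$. That coefficient is $r^i$ times a coefficient of $W$ in the variables $\xi$. By equivalence of norms and (4), the latter has absolute value at most $C\|W\|_{1/(2m)}\le C\sqrt{2V}$. ∎

### B.2 PROOFS OF THEOREMS

**Proof of Theorem 1.** We have $\|v_t\|\le M$, $L\ge1$ and $\eta M\le\rho/8$. Write $\mathbb E_t$ for expectation given the past.

*Feasibility.* Let $x_t=\operatorname{dist}(w_t,\mathcal S)$, so that $x_0=0$ and $|x_{t+1}-x_t|\le\eta M$. Suppose $x_t\in(\rho/4,\rho)$ and let $z=\Pi_{\mathcal S}(w_t)$. Since $x_{t+1}\le\|w_t-\eta v_t-z\|$, Lemmas 2 and 3 give

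$$\mathbb E_tx_{t+1}^2-x_t^2\le-2\eta px_t+\frac{\eta p\rho}{8}+\eta^2M^2\le-2\eta px_t+\frac{\eta p\rho}4\le-\eta px_t.$$

As $x_{t+1}-x_t\le(x_{t+1}^2-x_t^2)/(2x_t)$, the drift of $x_t$ is at most $-\eta p/2$.

Apply Lemma 1 with $h=\eta M$, $S=\eta^2M^2$ and $\chi=p/(2\eta M^2)=4L/\rho$. Except with probability $Te^{-2L}\le\delta/2$, we have $x_t<\rho$ for all $t\le T$. On this event, Lemma 3 gives $w_t\in\mathcal U$ and $P(w_t)\ge(K+1)p$ throughout.

*Barrier gap.* Let $w^\circ$ minimize $\Phi$ on $\mathcal U$. It exists because $\Phi$ diverges as any slack tends to zero. Telescoping $\|w_t-w^\circ\|^2$ gives

$$\sum_t\langle v_t,w_t-w^\circ\rangle\le\frac1{2\eta}+\frac{\eta M^2T}2.$$

Each summand lies in $[-M,M]$. By the Azuma–Hoeffding inequality, replacing the summands by their conditional means adds at most $M\sqrt{2TL}$, except with probability $e^{-L}\le\delta/2$.

On both good events, use Lemma 2, the inequality $\Phi(w_t)\ge\Phi(w^\circ)$ and convexity to obtain

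$$\Phi(\bar w)-\Phi(w^\circ)\le\frac1{2\eta pT}+\frac{\eta M^2}{2p}+\frac\rho{16}+\frac Mp\sqrt{\frac{2L}T}\le\frac\mu4+\frac\rho8+\sqrt{\frac{\rho\mu}8}\le\mu.$$

*Objective gap.* The midpoint $z=(\bar w+w^*)/2$ satisfies $u_k(z)\ge u_k(\bar w)/2$. Therefore

$$\Phi(w^\circ)\le\Phi(z)\le\Phi(\bar w)-\tfrac12\big(f(\bar w)-f(w^*)\big)+K\mu\log2.$$

It follows that $f(\bar w)-f(w^*)\le2\mu+2K\mu\log2\le\epsilon$. Since $\bar w\in\mathcal U$, it is an $\epsilon$-solution. ∎

**Proof of Theorem 2.** Suppose the method succeeds. Use the short regime with $\mathcal I=\{0,\dots,K\}$, $r=1/(2m)$ and $\kappa=\kappa_0$. Here $\ell$ is an absolute constant times $\sqrt{\epsilon/b}$. Hence (5) holds for all $m\le K$ once $\epsilon$ is below a constant $c_K$, independently of $T$. Lemma 6(b) shows that $W\not\equiv0$. Lemma 7 then gives $m\ge K+1$, a contradiction. ∎

For the remaining proofs, observe that when $0\notin\mathcal I$ a switching rule takes the form

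$$J=\lambda a_f-a_g,\qquad a_f=\sum_ia_{i0},\qquad a_g=\sum_i\sum_{k\ge1}a_{ik}\,g'_{k,j_i}(w).\tag{6}$$

The law of $(a_f,a_g)$ depends on $y$ but not on $\lambda$.

**Proof of Theorem 3.** Take $\mathcal I=\{1\}$ and $r=1/(2m)$. The weights and the hinge slopes are nonnegative, so $a_f,a_g\ge0$. Let $A=\mathbb E_0a_f$ and $B=\mathbb E_0a_g$.

- If $bA\ge8B$, choose $\lambda=b$. By (4), $bA/4\le W\le2bA$ on $B_r$.
- Otherwise choose $\lambda=b/64$. Then $B\ge8\lambda A$, and $B/4\le-W\le2B$ on $B_r$.

In both cases $|W|\ge\|W\|_r/8$ throughout $B_r$. If $\epsilon\le c/(Km)$ for a small absolute $c$, then (5) holds in the short regime with $\kappa=1/9$. For a successful rule, Lemma 6(c) would force $\|W\|_r=0$, contradicting Lemma 6(b). ∎

**Proof of Theorem 4.** Constants now depend on $K$ and $m$. Use the long regime with $\mathcal I=\{1,\dots,K\}$, $\kappa=\kappa_0$ and

$$r=C_1\epsilon\log(8T),$$

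where $C_1$ is large. If $r>1/(2m)$, both bounds hold for small $c$ because $T\ge1$. Otherwise (5) holds, since $\ell$ is a constant multiple of $\epsilon$.

*Part (i).* For each admissible $\lambda$, Lemmas 6(a) and 7 give $V\le\ell\|W\|_r$ and $\|W\|_r\le Cr^K\sqrt V$. Since $\ell\le r$,

$$\|W\|_r\le Cr^{2K+1},\qquad V\le Cr^{2K+2}.\tag{7}$$

Lemma 6(b) yields $T\ge cr^{-2K}$.

*Part (ii).* Apply (7) with $\lambda=b$ and with $\lambda=b/2$. By (6), the two steps differ by $ba_f/2$. Together with (4), this gives

$$|\mathbb E_ya_f|\le Cr^{2K+1},\qquad\mathbb E_ya_f^2\le Cr^{2K+2}\qquad(y\in B_r).\tag{8}$$

Now take $w=(x,z)\in[-\frac12,0]\times[0,\frac12]$ and $w_0=(0,0)$. The constraints are those of Appendix A with $\theta=0$, applied to $x$. Every client has the objective

$$f_j(x,z)=-bx-8\epsilon z.$$

This problem satisfies the assumptions with margin $\gamma_K$, and every $\epsilon$-solution has $z\ge3/8$. Projection acts coordinatewise. Hence $x_t$ follows the one-dimensional dynamics with $\lambda=b$, while

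$$z_{t+1}=\Pi_{[0,1/2]}(z_t+8\epsilon a_f).$$

We first show that $x_t$ stays near zero. The function $x\mapsto W(x\mathbf 1)-V/\ell$ is a polynomial of degree at most $m$ in $e^x$. By Lemma 6(a) it is not identically zero, so it has at most $m$ zeros. Thus $[-r/2,-r/4]$ contains a zero-free open interval of length $r/(4(m+1))$. For large $C_1$ this length exceeds $\ell$, so Lemma 6(a) shows that the function is positive there.

Apply Lemma 1 to $-x_t$ on the reflection of this interval, with $h=\Delta$, $\omega=V/\ell$, $S=2V$ and $\chi=1/(2\ell)$. For large $C_1$, the probability that $x_t$ reaches $-r/2$ by time $T$ is at most $1/8$.

Success requires some $z_t\ge3/8$. So with probability at least $\frac23-\frac18>\frac12$, the coordinate $z_t$ reaches $3/8$ before time $T$ and before $x_t$ reaches $-r/2$. While $x_t>-r/2$, (8) gives

$$\mathbb E_tz_{t+1}^2-z_t^2\le8\epsilon|\mathbb E_ya_f|+64\epsilon^2\,\mathbb E_ya_f^2\le C\epsilon r^{2K+1}.$$

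Optional stopping yields $\frac12(3/8)^2\le CT\epsilon r^{2K+1}$. Since $\epsilon\le r$, we obtain $T\ge cr^{-2K-2}$. ∎

## C RELATED WORKS

Switching subgradient methods originate with Polyak (1967). Lan & Zhou (2020) treat expectation constraints, Islamov et al. (2025) add compression, and Upadhyay et al. (2026a) add local steps and client sampling. The closest work to ours is the revision by Upadhyay et al. (2026b). It identifies the non-vanishing term in the guarantee for direct switching and removes it with trackers, at rates $\tilde{\mathcal O}(T^{-1/4})$ and $\tilde{\mathcal O}(T^{-1/3})$. Methods with dual state reach $\tilde{\mathcal O}(T^{-1/2})$ (Yu et al., 2017; Boob et al., 2023), also without Slater's condition (Yu et al., 2026). Choudhary et al. (2023) construct a direction oracle with finite *expected* sampling cost, whereas we cap the cohort in every round.

Several of our ingredients are classical.

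- The logarithmic barrier is treated by Fiacco & McCormick (1968), and products of slacks appear in the method of centres of Huard (1967). Usmanova et al. (2024) use barriers with noisy constraints.
- Estimating a product of means from independent samples goes back to Halmos (1946). It is known in reinforcement learning as double sampling (Baird, 1995).
- Lemma 1 is a standard drift bound in the style of Hajek (1982).
- Casalaina-Martin et al. (2017) use the fact that $m$ observations yield polynomials of degree at most $m$ to prove lower bounds for exact elicitation. Lemma 7 is an approximate argument of that kind.

### C.1 NOVELTY IN COMPARISON TO BASELINES

FEDPROD does not improve on the rates of methods that keep state, and Theorem 4 shows that no stateless switching rule with a fixed cohort can. Its improvement is over the stateless guarantees above, which have a floor at every fixed cohort size. We know of no earlier work that removes this floor with a bounded cohort, identifies the threshold $K+1$, or determines the exponent $2K+2$.
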